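# A Short Convergence Proof for Non-Monotone Iterative Hard Thresholding in ℓ₀ Sparse-Group Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotone iterative hard thresholding (NIHT) was proposed by Yap, Zhang, and Shen for nonnegative least squares with an ℓ₀ sparse-group penalty. Their main theorem states that the support of the iterates eventually stops changing and that the iterates converge to a local minimizer. We give a short, self-contained proof for every matrix and every line-search memory, assuming that the entrywise penalty has positive weight. The proof shows that the limit superior of the objective values is a lower bound for the objective on one recurring support, so that this support cannot be entered at a late iteration. No estimate across the line-search window is needed. The window may therefore have unbounded length, provided that its left end tends to infinity. An example shows that the theorem is false when the entrywise weight is zero. For that case, with fixed memory, we use known techniques to prove it with the active groups in place of the support.

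**Index Terms**

Iterative hard thresholding; non-monotone line search; sparse-group approximation; ℓ₀ regularization; convergence analysis

## I. Introduction

Penalties that count nonzero coefficients, and nonzero groups of coefficients, select a sparse model without shrinking the coefficients that are kept. Yap, Zhang, and Shen [1] use such a penalty to separate tissue signals in diffusion MRI. Their solver, NIHT, combines hard thresholding [2], [3] with Barzilai–Borwein step sizes [4] and the line search of Grippo, Lampariello, and Lucidi [5]. This line search compares a trial point with the largest of the last $M+1$ objective values.

The main theorem of [1], Theorem 2 in its appendix, says that the support changes finitely often and that the iterates converge to a local minimizer. The proof given there assumes that every iteration lowers the objective by a fixed multiple of the squared step length. The line search guarantees this for $M=0$, but not for $M>0$, and the experiments in [1] use $M=10$. The classical analysis of non-monotone line searches does not close the gap, because it requires a continuous objective.

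In this paper we prove the theorem for all $M$, for the least-squares loss of [1] and any positive entrywise weight. The idea is to follow a single support instead of the sequence of steps. There are finitely many supports, so the limit superior $\Phi$ of the objective values is approached on one of them, say $S$. The objective turns out to be at least $\Phi$ everywhere on $S$. Entering $S$ takes a step of definite length, and the line search accepts a late step of that length only if it lands strictly below $\Phi$. So $S$ is visited infinitely often but entered only finitely often, which means that the iterates eventually stay there.

## II. Related Works

Lu [3] analyzes monotone hard thresholding for the entrywise penalty. He shows that nonzero entries are bounded away from zero, that the support therefore settles once the steps tend to zero, and that the remaining iterations are projected gradient steps. The proof in [1] follows this outline and refers to [6] for the last stage. Ye and Li [7] treat the sparse-group penalty with a fixed step size and monotone descent. We reuse Lu's lower bound on the entries, and our check of local minimality is the standard one, as in [7, Lemma 3.1].

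For non-monotone methods, it has been known since [5] that the steps leading to the window maxima tend to zero. The other steps are then reached by a backward induction through the window, which in [8] and [9] relies on continuity of the objective. Qian et al. [10] and Liu et al. [11] weaken this requirement. They obtain convergence of bounded sequences from the Kurdyka–Łojasiewicz (KL) property and further conditions.

The closest work is that of Jia and Wang [12], who allow discontinuous penalties and prove convergence under the KL property at an accumulation point. Their Proposition 5.1 bounds each step by the decrease of the window maximum over $M+1$ iterations. The shortest complete proof of the theorem of [1] that we can assemble from the literature combines this estimate with Lu's support argument and a quasi-Fejér analysis of projected gradient steps. It is written out in Theorem 3, where it serves the cases that our main proof does not cover.

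Like [5], our proof starts from the iterates of nearly maximal value and works backward. Unlike the works above, it carries backward only a discrete property, namely the support. No error accumulates, and the window length never appears. The final passage from residuals to iterates is the classical range argument for the Landweber iteration [13].

## III. Contributions

For least squares with positive entrywise weight, we prove the theorem of [1] from the algorithm alone (Theorem 2). The proof needs (i) no induction or estimate across the window, (ii) no summability of the steps, (iii) no prior bound on the iterates, and (iv) no KL inequality or convergence theorem for projected gradients. It also gives a stronger statement, in which the window length may be unbounded.

The parameter range in [1] includes entrywise weight zero. There the assertions about the support are false (Section V-A). Theorem 3 proves all the other assertions in that case, for fixed memory. We claim no new technique for Theorem 3, and Theorem 2 does not depend on it.

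## IV. Proposed Approach

This section fixes the problem, the algorithm, and the conventions. The theorems and their proofs are in the appendix.

### A. The Estimation Problem

Let $A$ be any real matrix with $N$ columns, let $s$ be a data vector, and let $\mathcal G$ be a partition of $\{1,\dots,N\}$ into groups. For $\gamma>0$ and $\alpha\in[0,1]$, the problem is

$$\min_{f\ge0}\ \{\phi(f)=l(f)+r(f)\},\tag{1}$$

where

$$l(f)=\|Af-s\|^2,\qquad r(f)=\alpha\gamma\|f\|_0+(1-\alpha)\gamma\,\bigl|\{g\in\mathcal G: f_g\ne0\}\bigr|.$$

Here $\|\cdot\|$ is the Euclidean norm and $\|f\|_0$ is the size of $\operatorname{supp}(f)=\{i:f_i\neq0\}$. The penalty depends only on the support, and we write $r(S)$ for its value on support $S$. Adding an index to the support raises $r$ by at least $\alpha\gamma$. We denote by $L_l$ a Lipschitz constant of $\nabla l$.

### B. Optimization

Write $\phi_k=\phi(f^{(k)})$ and $d_k=f^{(k+1)}-f^{(k)}$. The line-search window at iteration $k$ consists of the indices $m(k),\dots,k$, where $0\le m(k)\le k$. The algorithm of [1] has $m(k)=\max(k-M,0)$ for a fixed $M\geq 0$.

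**Algorithm 1 (NIHT).** Choose $f^{(0)}\ge0$, $\tau>1$, $\eta>0$, and $0<L_{\min}<L_{\max}$. For $k=0,1,\dots$:

1. Set $L=1$ if $k=0$. Otherwise, let $L$ be the quotient $d_{k-1}^{\mathrm T}\bigl(\nabla l(f^{(k)})-\nabla l(f^{(k-1)})\bigr)/\|d_{k-1}\|^2$, clipped to $[L_{\min},L_{\max}]$. If $d_{k-1}=0$, take any value in this interval.

2. Choose

$$f^{(k+1)}\in\operatorname*{Argmin}_{f\ge0}\Bigl\{\nabla l(f^{(k)})^{\mathrm T}(f-f^{(k)})+\tfrac L2\|f-f^{(k)}\|^2+r(f)\Bigr\}.\tag{2}$$

3. If

$$\phi_{k+1}+\tfrac\eta2\|d_k\|^2\le R_k:=\max_{m(k)\le i\le k}\phi_i,\tag{3}$$

accept the point and set $L_k=L$. Otherwise, replace $L$ by $\tau L$ and return to step 2.

The function minimized in (2) is coercive and lower semicontinuous, so it has a minimizer. Ties may be broken arbitrarily.

### C. Conventions

As in [1], convergence refers to the infinite sequence produced without a stopping test. The test used in [1] stops when $|\phi_{k+1}-\phi_k|/\max(\phi_{k+1},1)<\varepsilon$. Since we prove that $\phi_k$ converges, this happens after finitely many iterations for every $\varepsilon>0$.

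Equation (25) of [1] says that the limit minimizes $l$ subject to a condition on the support. We read this condition as forcing the entries outside the limiting support to vanish, as the proof in [1] does. Section V-B shows that this reading is necessary.

## V. Counterexamples

### A. Purely Group Penalty

Take $N=3$, a single group, $\alpha=0$, $\gamma=\frac14$, and the least-squares loss

$$l(f)=\tfrac12(f_1-1)^2+\tfrac18(f_2+f_3)^2+\tfrac38(f_2-f_3)^2 .$$

Let $L_{\max}=1$, $\eta\le\frac35$, and $f^{(0)}=(1,1,0)$. The other parameters are arbitrary.

For $L=1$, the gradient step takes $f\ge0$ to $z=(1,f_3/2,f_2/2)$. Since $\frac12\|z\|^2>\gamma$, this point is the unique solution of (2). Thus $(1,t,0)$ is mapped to $(1,0,t/2)$, and symmetrically $(1,0,t)$ to $(1,t/2,0)$. The objective falls by $\frac38t^2$ and the squared step is $\frac54t^2$, so (3) holds. The next quotient in step 1 is $\frac75$, which is clipped to $1$, and the pattern repeats.

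The support therefore alternates forever between $\{1,2\}$ and $\{1,3\}$, while the limit $(1,0,0)$ has support $\{1\}$. Both support assertions of [1, Theorem 2] fail.

### B. Unrestricted Minimization

Take $N=1$, $l(f)=(f-1)^2$, $f^{(0)}=0$, and $\gamma>2/\min(1,L_{\min})$. Every iterate is $0$, which does not minimize $l$ over $f\geq0$. The entries outside the limiting support therefore cannot be left free in (25) of [1].

## VI. Discussion

The proof of Theorem 2 uses two facts about the penalty: it depends only on the support, and it rises by at least a fixed positive amount when an index is added. Overlapping or unequally weighted groups are thus covered when $\alpha>0$. The Barzilai–Borwein formula plays no role either. The initial values of $L$ need only be positive and bounded above.

The proof does use the quadratic form of the loss. Theorem 3 covers other smooth convex losses whose restricted minima are attained, but it requires fixed memory. Neither theorem asserts that the limit is a global minimizer or that it is reached exactly in finitely many steps.

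## VII. Conclusion

For least squares with $\alpha>0$, convergence of NIHT follows from one observation: the support on which the limit superior of the objective is approached cannot be entered late. This proves the theorem of [1] for every memory length, and for growing windows whose left end tends to infinity. For $\alpha=0$ and fixed memory, the theorem holds once the support is replaced by the active groups.

## Appendix

Theorem 1 is the usual backtracking bound, as in [1] and [3]. Theorem 2 is the main result. Theorem 3 is a supplement for $\alpha=0$ and for other convex losses.

### Theorem 1

*Every line search terminates, and $L_k\le\bar L:=\max\{1,L_{\max},\tau(L_l+\eta)\}$.*

**Proof.** Compare the minimizer in (2) with the feasible point $f^{(k)}$, and add the descent inequality

$$l(f^{(k+1)})\le l(f^{(k)})+\nabla l(f^{(k)})^{\mathrm T}d_k+\tfrac{L_l}2\|d_k\|^2 .$$

This gives

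$$\phi_{k+1}\le\phi_k-\tfrac{L-L_l}{2}\|d_k\|^2.\tag{4}$$

Since $\phi_k\le R_k$, the test (3) is passed whenever $L\ge L_l+\eta$. ∎

### Theorem 2

*Let $l(f)=\|Af-s\|^2$ and $\alpha\in(0,1]$. Suppose that $m(k)\to\infty$, as is the case for every fixed memory $M$. Then the iterates of NIHT have the following properties.*

*(i) There are a set $S$ and an index $K$ such that $\operatorname{supp}(f^{(k)})=S$ for all $k\ge K$.*

*(ii) The iterates converge to a local minimizer $f^*$ of (1). Moreover, $\operatorname{supp}(f^*)=S$, $r(f^{(k)})=r(f^*)$ for $k\ge K$, $\phi(f^{(k)})\to\phi(f^*)$, and*

$$f^*\in\operatorname{Argmin}\{\,l(f): f_i=0\text{ for all }i\notin S\,\}.\tag{5}$$

**Proof.** Write $S_k=\operatorname{supp}(f^{(k)})$.

*Step 1: Nonzero entries are not small.* By (2), $f^{(k+1)}$ minimizes $\frac{L_k}2\|f-z\|^2+r(f)$ over $f\geq0$, where $z=f^{(k)}-\nabla l(f^{(k)})/L_k$. Let $i\in S_{k+1}$. Varying the $i$th entry within $(0,\infty)$ does not change $r$, so $f^{(k+1)}_i=z_i$. Setting this entry to zero would cost $\frac{L_k}2z_i^2$ and save at least $\alpha\gamma$. Hence

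$$f_i^{(k+1)}=z_i\ge\delta:=\sqrt{2\alpha\gamma/\bar L}\qquad(i\in S_{k+1}).\tag{6}$$

In particular, if $k\ge1$ and $\|d_k\|<\delta$, then $S_k=S_{k+1}$.

*Step 2: The limit superior is a lower bound on one support.* By (3), $0\le\phi_k\le\phi_0$, so $\Phi=\limsup\phi_k$ is finite. Put $\epsilon_k=\sup_{i\ge m(k)}\phi_i-\Phi$, which tends to $0$. Then (3) gives

$$\phi_{k+1}+\tfrac\eta2\|d_k\|^2\le\Phi+\epsilon_k.\tag{7}$$

There are finitely many supports, so we can choose a subsequence along which $\phi_{k+1}\to\Phi$ and $S_{k+1}$ is a fixed set $S$. By (7), $d_k\to0$ along this subsequence.

Let $B$ consist of the columns of $A$ indexed by $S$, and let $p$ be the orthogonal projection of $s$ onto $\operatorname{range}(B)$. (If $S$ is empty, $p=0$.) Since $B^{\mathrm T}s=B^{\mathrm T}p$, the equality in (6) reads

$$L_k\,[d_k]_S=-2B^{\mathrm T}(Af^{(k)}-p)\qquad\text{whenever }S_{k+1}=S.\tag{8}$$

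Along the subsequence, $d_k\to0$ and $L_k\le\bar L$, so $B^{\mathrm T}(Af^{(k+1)}-p)\to0$. The vector $Af^{(k+1)}-p$ lies in $\operatorname{range}(B)$, on which $B^{\mathrm T}$ is injective, so it tends to $0$. Therefore $\Phi=\|p-s\|^2+r(S)$. By Pythagoras' theorem,

$$\phi(f)=\Phi+\|Af-p\|^2\qquad\text{whenever }\operatorname{supp}(f)=S.\tag{9}$$

*Step 3: This support cannot be entered late.* Substituting (9) into (7) gives

$$\|Af^{(k+1)}-p\|^2+\tfrac\eta2\|d_k\|^2\le\epsilon_k\qquad\text{whenever }S_{k+1}=S.\tag{10}$$

Choose $K\ge1$ such that $\epsilon_k<\eta\delta^2/2$ for all $k\ge K$. For these $k$, (10) and Step 1 show that $S_{k+1}=S$ implies $S_k=S$. Since $S$ occurs at arbitrarily large indices, $S_k=S$ for all $k\ge K$. This proves (i), and (10) now gives $Af^{(k)}\to p$.

*Step 4: The limit.* For $k\ge K$, (8) shows that $f_S^{(k)}-f_S^{(K)}$ lies in $\operatorname{range}(B^{\mathrm T})$, on which $B$ is injective. Its image $Af^{(k)}-Af^{(K)}$ converges, so $f^{(k)}$ converges to some $f^*\geq0$. We have $Af^*=p$, which gives (5). By (6), $\operatorname{supp}(f^*)=S$. Hence $r(f^{(k)})=r(f^*)$ for $k\geq K$, and $\phi_k\to\phi(f^*)$.

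Finally, every $f\ge0$ close enough to $f^*$ satisfies $\operatorname{supp}(f)\supseteq S$ and $l(f)>l(f^*)-\alpha\gamma$. If $\operatorname{supp}(f)=S$, then $\phi(f)\ge\phi(f^*)$ by (9). Otherwise $r(f)\ge r(f^*)+\alpha\gamma$, and so $\phi(f)>\phi(f^*)$. Thus $f^*$ is a local minimizer. ∎

### Theorem 3

For this supplement, a *cell* is a single index if $\alpha>0$ and a group if $\alpha=0$. Let $\sigma(f)$ be the union of the cells on which $f$ is not identically zero. The penalty depends only on $\sigma(f)$. Adding a cell raises it by at least $w$, where $w=\alpha\gamma$ if $\alpha>0$ and $w=\gamma$ if $\alpha=0$. For an index set $T$, put $C_T=\{f\ge0:\operatorname{supp}(f)\subseteq T\}$.

*Let $\alpha\in[0,1]$ and let the memory $M$ be fixed. Let $l$ be convex with an $L_l$-Lipschitz gradient, and suppose that it attains its minimum on every $C_T$. Then $\sigma(f^{(k)})$ is eventually a fixed set $T$, and $f^{(k)}$ converges to a local minimizer $f^*$ of (1). Moreover, $\sigma(f^*)=T$, $r(f^{(k)})=r(f^*)$ for large $k$, $\phi(f^{(k)})\to\phi(f^*)$, and $f^*$ minimizes $l$ on $C_T$.*

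The least-squares loss meets these hypotheses, because $AC_T$ is a finitely generated cone and is therefore closed.

**Proof.** The proof of Theorem 1 applies unchanged, so $\min(1,L_{\min})\le L_k\le\bar L$.

We first derive the window estimate of Jia and Wang [12, Proposition 5.1] in the present setting. By (3), $R_k$ is nonincreasing. For $j\ge k$, (4) and (3) give

$$\phi_{j+1}-\phi_j\le\tfrac{L_l}2\|d_j\|^2\le\tfrac{L_l}\eta(R_k-\phi_{j+1}).$$

Thus $R_k-\phi_j\le\rho\,(R_k-\phi_{j+1})$ with $\rho=1+L_l/\eta$. Since $R_{k+M+1}=\phi_j$ for some $j\in\{k+1,\dots,k+M+1\}$, iterating gives

$$\tfrac\eta2\|d_k\|^2\le R_k-\phi_{k+1}\le\rho^M(R_k-R_{k+M+1}).$$

As $R_k$ is bounded below, $\sum_k\|d_k\|^2<\infty$.

As in Step 1 above, the positive entries of $f^{(k+1)}$ agree with those of $z$. Setting a nonzero cell to zero would cost $L_k/2$ times its squared norm and save at least $w$. Each nonzero cell of $f^{(k+1)}$ therefore has norm at least $\sqrt{2w/\bar L}$. Since $d_k\to0$, the set $\sigma(f^{(k)})$ equals a fixed $T$ for all $k$ from some $K$ on.

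For $k\ge K$ we have $r\le r(f^{(k+1)})$ on $C_T$, so $f^{(k+1)}$ is the projection of $z$ onto $C_T$. Let $y$ minimize $l$ on $C_T$. The projection inequality $(z-f^{(k+1)})^{\mathrm T}(y-f^{(k+1)})\le0$, followed by convexity and the descent inequality, yields

$$\begin{aligned}\|f^{(k+1)}-y\|^2-\|f^{(k)}-y\|^2&\le\tfrac2{L_k}\nabla l(f^{(k)})^{\mathrm T}(y-f^{(k+1)})\\&\le-\tfrac2{L_k}\bigl(l(f^{(k+1)})-l(y)\bigr)+\tfrac{L_l}{L_k}\|d_k\|^2.\end{aligned}\tag{11}$$

Summing (11) shows that the iterates are bounded and that $l(f^{(k)})\to l(y)$. So they have an accumulation point $f^*$, and it minimizes $l$ on $C_T$. Taking $y=f^*$ in (11), we get

$$\|f^{(n)}-f^*\|^2\le\|f^{(k)}-f^*\|^2+\frac{L_l}{\min(1,L_{\min})}\sum_{j\ge k}\|d_j\|^2\qquad(n\ge k\ge K).$$

The right side can be made arbitrarily small by the choice of $k$, so $f^{(n)}\to f^*$. The lower bound on the cell norms gives $\sigma(f^*)=T$, and the assertions about $r$ and $\phi$ follow.

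Every $f\ge0$ close enough to $f^*$ satisfies $\sigma(f)\supseteq T$ and $l(f)>l(f^*)-w$. If $\sigma(f)=T$, then $r(f)=r(f^*)$ and $l(f)\ge l(f^*)$. Otherwise $r(f)\ge r(f^*)+w$. In both cases $\phi(f)\ge\phi(f^*)$. ∎
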